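\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{Testing the Structure of a Bayes Net\\ Is as Hard as Learning It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of testing whether a Bayes net on $\{0,1\}^n$, promised to have in-degree at most $k$, has in-degree at most $d$ or is $\eps$-far from all such nets in Hellinger distance. For $d<k\le n^{c}$, with $c>0$ an absolute constant, we prove that $\tilde\Omega((2^d+2^{k/2})n/\eps^2)$ samples are necessary. This is always tight up to a factor $\tilde O(n)$. It is tight up to polylogarithmic factors when $k=d+O(1)$ and when $k\le 2d-C\log(n/\eps)$. In particular, telling in-degree $d$ from in-degree $d+1$ costs as much as learning the entire distribution. For $C\log\log n\le d\le n^c$, we also determine the sample complexity of structure learning: finding any degree-$d$ graph that approximately fits a degree-$d$ Bayes net takes $\tilde\Theta(2^dn/\eps^2)$ samples, and so does choosing between two given graphs. The lower bounds come from Bayes nets that carry out an encrypted computation on their own, fully observed, variables.
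\end{abstract}

\section{Introduction}

A distribution $P$ on $\{0,1\}^n$ is \emph{Markov} to a directed acyclic graph (DAG) $G$ if it factors as $P(x)=\prod_iP(x_i\mid x_{\mathrm{pa}(i)})$, where $\mathrm{pa}(i)$ is the set of parents of $i$. It is a \emph{degree-$d$ Bayes net} if $G$ can be chosen with at most $d$ parents per node. Such a distribution has about $2^dn$ parameters, and $\tilde O(2^dn/\eps^2)$ samples suffice to learn it to distance $\eps$.

Often the graph is the object of interest. It takes only $dn\log n$ bits to describe, so one may hope to answer questions about it without paying for the probability tables. Several results support this hope. Independence of a degree-$d$ net can be tested with $\tilde O(2^{d/2}n/\eps^2)$ samples \cite{BCY22}. Conditional independence of two bits given $d$ others can be tested with $O(2^{6d/7})$ samples for constant $\eps$ \cite{CDKS18}.

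Arora, Bhattacharyya, Canonne and Yang \cite{ABCY23} studied the most basic structural question, whether the in-degree is at most $d$. For an arbitrary $P$ and $d$ somewhat below $n/2$, they showed that the cost is $\tilde\Theta(2^{n/2}/\eps^2)$. They asked what happens when $P$ is promised to have degree $k>d$, a promise that removes the exponential dependence on $n$. Our answer shows that the hope above fails.

\begin{theorem}[Main theorem, informal; see Theorem~\ref{thm:testing}]
Let $d<k\le n^c$. Testing whether a degree-$k$ Bayes net has degree $d$, in Hellinger distance, requires
\[
\tilde\Omega\Big(\big(2^d+2^{k/2}\big)\frac{n}{\eps^2}\Big)
\]
samples, and $\tilde O(n)$ times as many suffice. If $k=d+O(1)$ or $k\le 2d-C\log(n/\eps)$, the sample complexity is $\tilde\Theta(2^dn/\eps^2)$.
\end{theorem}

Thus the exponent is $\max(d,k/2)$. The main contribution is the term $2^d$ in the lower bound. It says that the learning stage of a testing-by-learning algorithm cannot be avoided, even under the strongest nontrivial promise $k=d+1$.

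The proof gives three further results.

(1) \emph{Structure learning is as hard as distribution learning} (Theorem~\ref{thm:structure}). Given samples from a degree-$d$ net, it takes $\tilde\Theta(2^dn/\eps^2)$ samples to output a degree-$d$ DAG to which some $\eps$-close distribution is Markov. The learner need not output any parameters or find the true graph.

(2) \emph{So is choosing between two graphs.} The same bound holds when $P$ is promised to be Markov to one of two known DAGs and $\eps$-far from Markov to the other. In particular, faster conditional independence tests cannot improve the worst-case cost of checking a given graph.

(3) \emph{Near-proper $\chi^2$ learning} to error $\delta$, on a known graph, takes $\tilde O(2^dn/\delta)$ samples (Lemma~\ref{lem:learn}). This saves a factor $n$ over the learner of \cite{ABCY23}.

\section{Related work}

Testing of Bayes nets began with \cite{CDKS17,DP17}. The closest works to ours are \cite{ABCY23}, which treats the case without a promise, and \cite{BCY22}, which treats $d=0$. The latter obtains $\tilde\Theta(2^{k/2}n/\eps^2)$, with the lower bound proved for $k\le c\log n$. Our $2^{k/2}$ lower bound is a variant of the hidden matching constructions in \cite{CDKS17,BCY22}. Our first tester combines testing-by-learning \cite{ADK15}, near-proper learning \cite{ABCY23} and the localization of \cite{DP17}. Our second tester ends with an entropy argument in the spirit of the identity and closeness testers of \cite{CY24,CPSY26}. The other question in \cite{ABCY23}, on high-probability $\chi^2$ learning, is studied in \cite{Lou25}.

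Upper bounds for learning Bayes nets of unknown structure go back to \cite{Hof93,FY96}. Lower bounds for exact recovery of the graph, such as \cite{GH17}, apply Fano's inequality to the set of graphs. We know of no earlier lower bound of order $2^d$ for finding an approximately correct graph.

We use moment matching, as in the lower bounds for entropy estimation \cite{VV11,WY16}. Masking the intermediate states of a computation is a standard cryptographic idea; see, e.g., \cite{Kil88}. Our bounds use no computational assumptions, and our testers are not computationally efficient.

\section{Overview}

A distribution is Markov to $G$ exactly when $G$ minimizes, among all DAGs, the sum of the conditional entropies of the nodes given their parents. A hard instance must therefore have local entropies that are hard to estimate. That is not sufficient, because the violated independence may reveal itself in some other way. Once there are more than $2^{d/2}$ samples, many of them collide on a parent set, and every collision leaks information.

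Our instance has two layers. The logical layer is a shift register that is advanced by random flags. If most flags are raised, the initial contents are flushed out and the register ends at zero. If few are raised, the register can end at zero only when part of the initial contents is zero. The first process runs causally forward, and the second runs causally backward. The physical layer encrypts the flags and the register with random functions of sliding windows of a public string. Collisions reveal some flags, but only with a bias towards frequent values. Moment matching makes this biased view the same in both processes. Finally, small gadgets turn the direction of the computation into a constraint on the in-degree.

For the upper bounds, we fit a model to each degree-$d$ graph and compare its $(k+1)$-variable marginals with those of $P$. Done directly, this needs a model that is $n$ times more accurate than learning requires. The second tester avoids that loss by correlating the residuals of two independent, nearly unbiased fits.

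\medskip\noindent\textbf{Preliminaries.}
We write $\dH^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, so that $\dH^2\le\dTV\le\sqrt2\,\dH$. Distances are Hellinger distances unless stated otherwise, and algorithms must succeed with probability $2/3$. Throughout, $n$ is sufficiently large, $0<\eps\le1/4$, and $c,C$ are positive absolute constants. The symbol $\lesssim$ hides absolute constants. Tildes hide polynomials in the degrees and $\log(n/\eps)$. The marginal of $P$ on $S$ is $P_S$.

\begin{fact}[Le Cam and Birg\'e; see \cite{Bir83}]\label{fact:birge}
For any $Q,Q'$ there is an $m$-sample test that, whenever $P$ is within $\dH(Q,Q')/4$ of one of them, selects that one except with probability $e^{-cm\dH^2(Q,Q')}$. Consequently, a class with a $c\eps$-cover of size $N$ can be properly learned to distance $\eps$ from $O(\log(2N)/\eps^2)$ samples.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{DKW18}}]\label{fact:dkw}
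Given $Q$ on $N$ points, $O(\sqrt N/\gamma)$ samples from $P$ distinguish $\chi^2(P\|Q)\le\gamma/2$ from $\dH^2(P,Q)\ge\gamma$.
\end{fact}

We need a two-sided chain rule. Its upper bound goes back to \cite{Jay09}.

\begin{lemma}\label{lem:chain}
Let $h_i(x)=\dH^2(P(\cdot\mid x_{<i}),Q(\cdot\mid x_{<i}))$ compare the conditional laws of the $i$th bit, and let $V=1-\prod_i(1-h_i)$. Then $\frac18\E_PV\le\dH^2(P,Q)\lesssim\E_PV\le\sum_i\E_Ph_i$.
\end{lemma}

\begin{proof}
Put $\Delta=\dH(P,Q)$. Let $M$ be the distribution whose conditionals are the normalized geometric means of those of $P$ and $Q$, chosen arbitrarily when $h_i=1$. Then $\sqrt{PQ}=(1-V)M$, so $\Delta^2=\E_MV$. By H\"older's inequality,
\[
\sum\sqrt{PM}\ge\sum P^{3/4}Q^{1/4}\ge(1-\Delta^2)^{3/2}.
\]
Hence $\|\sqrt P-\sqrt M\|_2\le\sqrt3\Delta$ and $\sqrt{\E_PV}\le(1+\sqrt3)\Delta$. This is the lower bound.

Let $E=\{V>1/2\}$. Off $E$ we have $M\le2\sqrt{PQ}$. Partition $E$ according to the prefix $x_{<i}$ at which $\prod_{j\le i}(1-h_j)$ first falls below $1/2$. The inequality $M\le2\sqrt{PQ}$ also holds for the probabilities of each such prefix. By Cauchy--Schwarz and $P(E)\le2\E_PV$,
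\[
\Delta^2\le2\sum V\sqrt{PQ}+2\sqrt{P(E)Q(E)}\lesssim\E_PV+\Delta\sqrt{\E_PV}.\qedhere
\]
\end{proof}

Rounding the tables and applying Lemma~\ref{lem:chain} and Fact~\ref{fact:birge} gives the standard bound of $\tilde O(2^kn/\eps^2)$ samples for properly learning degree-$k$ nets.

Suppose that $P$ is a product of independent blocks of variables, and fix a DAG $H$ with a topological order. Let $p_v$ be the probability that node $v$ equals $1$ given its predecessors in its block. Call a block \emph{$\beta$-defective} if it has a node $v$ such that $\E(p_v-q)^2\ge\beta$ for every function $q$ of the parents of $v$ in that block.

\begin{lemma}\label{lem:tensor}
If $H$ has degree $d$ and at least $32(2d+1)\eps^2/\beta$ blocks are $\beta$-defective, then $P$ is $\eps$-far from every $Q$ that is Markov to $H$.
\end{lemma}

\begin{proof}
Choose a witness $v$ in each defective block. It has parents in at most $d$ other blocks. By Tur\'an's theorem, there is a set $I$ of at least $32\eps^2/\beta$ defective blocks whose witnesses have no parents in other blocks of $I$. Condition on all blocks outside $I$. The variables $h_v$ of these witnesses are then independent, with means at least $\beta/2$. Thus $\E_PV\ge1-e^{-16\eps^2}\ge8\eps^2$, and Lemma~\ref{lem:chain} applies.
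\end{proof}

\section{Hiding the structure of a Bayes net}\label{sec:hide}

In this section $C\log\log n\le d\le n^c$. Set
\[
\kappa=d+\lceil\log_2n\rceil,\quad \ell=\lceil\log_22\kappa\rceil,\quad D=d-\ell-5,\quad J=\kappa^3,\quad h=200\kappa^7,\quad K=2h-1.
\]
The lower bound on $d$ ensures that $2^D\ge\kappa^{10}$. We construct distributions in two \emph{worlds}, numbered $0$ and $1$. Sums of bits are taken modulo $2$.

\subsection{Flags whose mean is hidden from collisions}

Consider independent draws from a distribution $\mu$ on \emph{types}, where each type has a flag in $\{0,1\}$. The \emph{pattern} of the draws is their partition into classes of equal type, together with the flags of the classes of size at least two.

\begin{lemma}\label{lem:types}
There are a distribution $\mu$ on $\{0,1\}^\ell$ and flag functions $f^0$ and $f^1=1-f^0$ such that $\E_\mu f^0\ge\frac12+\frac1{16\kappa^3}$, while the pattern of at most $\kappa$ draws has the same law under $f^0$ and $f^1$.
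\end{lemma}

\begin{proof}
Let $g(x)=\prod_{i\le\kappa}(x-\beta_i)$ be the monic Chebyshev polynomial of $[0,1]$, and let $\|\cdot\|$ be the supremum norm on that interval. By the Markov brothers' inequality, the operator $Su=(u(x)-u(0))/x$ has norm at most $2\kappa^2$ on polynomials of degree at most $\kappa$. Put $\tau=1/(4\kappa^2)$ and $\tilde g=e^{-\tau S}g$. Then $\|\tilde g-g\|\le(e^{1/2}-1)\|g\|<\|g\|$. So $\tilde g$ alternates in sign at the $\kappa+1$ extrema of $g$, and has roots $\alpha_1,\dots,\alpha_\kappa\in(0,1)$. Reversing coefficients gives
\[
\prod_i(1-\alpha_iz)\equiv e^{-\tau z}\prod_i(1-\beta_iz)\pmod{z^{\kappa+1}}.
\]
Taking logarithms, $\sum\alpha_i=\sum\beta_i+\tau$ and $\sum\alpha_i^v=\sum\beta_i^v$ for $2\le v\le\kappa$.

Let $\mu$ have $2\kappa$ atoms with masses proportional to the $\alpha_i$ and $\beta_i$, and let $f^0$ flag the former. The total weight is at most $2\kappa$, which gives the bound on the mean.

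The probability of a pattern is a sum over assignments of distinct types to its classes. By inclusion--exclusion, it is a polynomial in the sums $\sum_r\mu(r)^v$ for $v\ge1$ and $\sum_{r:f(r)=b}\mu(r)^v$ for $2\le v\le\kappa$. None of these changes when $f$ is complemented.
\end{proof}

\subsection{The core}

\emph{Logical layer.} In world $\omega$, a sample draws independent types $r_1,\dots,r_K\sim\mu$ with flags $f_j=f^\omega(r_j)$. It also has bits $y_{j,i}$ for $0\le j\le K$ and $i\in[h]$, with the convention $y_{j,0}=0$. These bits are meant to satisfy
\begin{equation}\label{eq:shift}
y_{j,i}=y_{j-1,i-f_j}\quad\text{and}\quad y_{K,i}=0\qquad(j\in[K],\ i\in[h]).
\end{equation}
\begin{itemize}
\item In world $0$, the bits $y_{0,i}$ are uniform and the recurrence is run forward. Then \eqref{eq:shift} holds if at least $h$ flags are raised.
\item In world $1$, we set $y_{K,i}=0$ and run backward. We put $y_{j-1,i}=y_{j,i+f_j}$ if $i+f_j\le h$, and use a fresh uniform bit otherwise. If fewer than $h$ flags are raised, then \eqref{eq:shift} holds and $y_{0,1}=0$.
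\end{itemize}
By Hoeffding's inequality, the required condition on the flags fails with probability at most $8^{-\kappa}$ in either world. The logical variables are not nodes of the net.

\emph{Physical layer.} The sample contains a uniform string $Z\in\{0,1\}^{JD}$. Its \emph{windows} are $w_p=(Z_{p+1},\dots,Z_{p+D})$ for $0\le p\le p^*=(J-1)D$. The disjoint windows $w_{sD}$, $0\le s<J$, are its \emph{segments}. The following \emph{tables} are drawn once, uniformly and independently, and are shared by all samples:
\begin{itemize}
\item a permutation $\sigma_{j,p,w}$ of $\{0,1\}^\ell$ for each $j\in[K]$, $p$ and $w\in\{0,1\}^D$;
\item bits $T_{j,i,s}(w)$ for $0\le j\le K$, $i\in[h]$, with the convention $T_{j,0,s}=0$;
\item bits $B_{j,i,p}(w,r)$ for $j\in[K+1]$, $i\in[h]$ and $r\in\{0,1\}^\ell$.
\end{itemize}
Define the masks $\Pi_{j,i}=\sum_sT_{j,i,s}(w_{sD})$ and the partial sums
\[
A_{j,i,p}=\sum_{sD\le p}(T_{j,i,s}+T_{j-1,i-f_j,s})(w_{sD})\quad(j\in[K]),\qquad
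A_{K+1,i,p}=\sum_{sD\le p}T_{K,i,s}(w_{sD}).
\]
Let $r_{K+1}$ be a constant. The nodes of the \emph{core} are the bits of $Z$ and of
\[
c_{j,p}=\sigma_{j,p,w_p}(r_j),\qquad a_{j,i,p}=A_{j,i,p}+B_{j,i,p}(w_p,r_j),\qquad e_{j,i}=y_{j,i}+\Pi_{j,i}.
\]
We call $x=e_{0,1}$ the \emph{port} of the core. In world $1$,
\begin{equation}\label{eq:constraint}
x=\Pi_{0,1}(Z)\quad\text{with probability at least }1-8^{-\kappa}.
\end{equation}

\begin{lemma}\label{lem:core}
For fixed tables, the core is Markov to a DAG of degree $d-1$ that depends only on the world. The bits of $Z$ are uniform roots of this DAG. In world $0$, so is $x$.
\end{lemma}

\begin{proof}
Generate $Z$ first. Generate $c_{j,0}$ bit by bit given $w_0$. Then $c_{j,p}$ is a function of $c_{j,p-1}$ and the $D+1$ bits of $w_{p-1}$ and $w_p$. The bit $a_{j,i,p}$ is a function of these $D+1$ bits, $c_{j,p}$ and $a_{j,i,p-1}$, with the obvious change at $p=0$. From $w_{p^*}$, $c_{j,p^*}$ and $a_{j,i,p^*}$ one recovers $f_j$ and $A_{j,i,p^*}$.

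In world $0$, the $e_{0,i}$ are fresh uniform bits and $e_{j,i}=e_{j-1,i-f_j}+A_{j,i,p^*}$. In world $1$, we have $e_{K,i}=A_{K+1,i,p^*}$. The bit $e_{j-1,i}$ equals $e_{j,i+f_j}+A_{j,i+f_j,p^*}$ if $i+f_j\le h$, and is fresh otherwise. No node needs more than $D+\ell+4=d-1$ parents.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $m_0=\lfloor2^D/(25JD)\rfloor$. With random tables, the laws of $m_0$ samples of the core in the two worlds are at total variation distance $O(4^{-\kappa})$.
\end{lemma}

\begin{proof}
Join two samples if they have the same window at some position. Given one sample, another is joined to it with probability at most $JD2^{-D}$. Counting trees on $\kappa+1$ vertices, a component of size greater than $\kappa$ exists with probability at most $(em_0)^{\kappa+1}(JD2^{-D})^\kappa\le4^{-\kappa}$. Some pair agrees on $\kappa$ segments with probability at most $m_0^2(J2^{-D})^\kappa\le4^{-\kappa}$.

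Fix strings $Z$ for which neither event occurs. Different components use disjoint table entries, so they are independent. Consider one component. Since $J>\binom\kappa2\kappa$, there is a segment $s$ on which all its samples differ. The bits $t_{j,i}=T_{j,i,s}(w_{sD})$, taken over all $j$, all $i\in[h]$ and all samples in the component, are therefore independent and uniform. Let $O$ denote the $T$-entries used on the other segments.

Each $e_{j,i}$ is $y_{j,i}+t_{j,i}$ plus a function of $O$. Hence the $e$-bits are uniform and independent of $O$, the logical layer, and the tables $\sigma$ and $B$. Suppose that \eqref{eq:shift} holds in every sample. Then the $y$-bits cancel from
\[
t_{j,i}+t_{j-1,i-f_j}\qquad\text{and}\qquad t_{K,i}.
\]
Thus $A_{j,i,p}$ is a function of $(e,O,f_j)$, and $A_{K+1,i,p}$ is a function of $(e,O)$. These functions do not depend on the world.

We now simulate the component given only, for each $j\in[K]$, the pattern of its types $r_j$. Draw $e$ and $O$. The $\sigma$ are random permutations, so the law of the $c_{j,p}$ depends on the types only through their partition. The same is true of the pads $B_{j,i,p}(w_p,r_j)$. If a sample is alone in its class for $j$, no other sample uses its pads, and its bits $a_{j,i,p}$ are fresh and uniform. Otherwise the pattern supplies $f_j$, so we can compute $A_{j,i,p}$ and add the pad. The bits $a_{K+1,i,p}$ need no flag.

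The simulation can be coupled to agree with the true samples whenever \eqref{eq:shift} holds in all of them. This fails with probability at most $m_08^{-\kappa}\le4^{-\kappa}$. The patterns for different $j$ are independent, and by Lemma~\ref{lem:types} they have the same law in both worlds.
\end{proof}

Call the tables \emph{typical} if each function $T_{0,1,s}$ has mean in $[1/4,3/4]$, and flipping any given input bit changes its value on at least a quarter of the inputs. By Chernoff bounds, this fails with probability at most $4^{-\kappa}$.

\subsection{From direction to in-degree}

A competing DAG may order the core in any way. To control it, we use two kinds of \emph{attachment}, each on $d+2$ nodes. Each attachment has a string $U$ and a few bits $g_i$. We first draw these bits together with an auxiliary bit $\pi$. All but the last bit of $U$ form an independent, uniform, nonzero string $U'$. The last bit makes the parity of $U$ equal to $\pi$.
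\begin{itemize}
\item A \emph{lock} has $|U|=d$ and bits $g_1,g_2$, with weight $2^{[\pi=g_1]+[\pi=g_2]}$. It has one output, which is $g_1$ with probability $1-2\nu$, is $g_2$ with probability $\nu$, and is uniform otherwise. Here $\nu=1/(1000JD)$.
\item A \emph{bridge} has $|U|=d-1$ and bits $g_0,g_1,g_2$, with weight
\[
2^{[\pi=g_0]+[\pi=g_1]+[g_0=g_1]+[g_0=g_2]+[\pi\ne g_2]}.
\]
It has two outputs. Independently for $i=1,2$, output $i$ is $g_i$ with probability $1-\nu$, and is uniform otherwise.
\end{itemize}
The exponents are integer sums of indicators. Complementing $\pi$ and all the $g_i$ preserves the weights, so all outputs are uniform. Exchanging $\pi$ with $g_0$ and complementing $g_2$ also preserves the bridge weight, so the two outputs of a bridge are independent.

An \emph{active gadget} in worlds $(\omega_1,\omega_2)$ consists of:
\begin{itemize}
\item two independent cores, in worlds $\omega_1$ and $\omega_2$;
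\item for each bit of their strings $Z$, a lock drawn conditionally on that bit being its output;
\item a bridge drawn conditionally on the two ports $x_1,x_2$ being its outputs.
\end{itemize}
A \emph{gadget} has one more node, a switch that equals $1$ with probability $\gamma$. If the switch is $1$, the other nodes form an active gadget. Otherwise they are all zero.

\begin{lemma}\label{lem:degree}
Every gadget has degree $d+1$. In worlds $(1,0)$ and $(0,1)$, it is Markov to a degree-$d$ DAG that does not depend on the tables.
\end{lemma}

\begin{proof}
The string $U'$ of an attachment determines the switch. We give the switch as an extra parent to every other node that does not have a whole $U'$ among its parents.

For the first claim, generate the cores. Then, for each attachment, generate its $g$-bits, its string $U'$, and the last bit of $U$. That bit has $d+1$ parents, and no node has more.

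In worlds $(1,0)$, generate each lock in the order $U,g_1,g_2$, output. The parents of each $g_i$ are $U$. This produces the two strings $Z$. Next generate core $1$, which produces $x_1$. The port $x_2$ is uniform and independent of everything so far. So the bridge and $x_2$ have the law of a bridge and its second output, given that the first output is $x_1$. Generate $g_1$ from $x_1$, then $U$ from $g_1$, then $g_0$ from $(U,g_1)$, then $g_2$ from $(U,g_0)$, then $x_2$ from $g_2$. Finally generate core $2$. Every node has at most $d$ parents. The case $(0,1)$ is the same with the sides exchanged.
\end{proof}

Fix a degree-$d$ DAG whose nodes include those of a gadget, and fix a topological order. The \emph{weak side} of the gadget is $2$ if the last node of the bridge is $g_2$, and is $1$ otherwise.

\begin{lemma}\label{lem:defect}
If the core on the weak side is in world $1$ and has typical tables, then the gadget is $\gamma\beta$-defective, where $\beta=\kappa^{-O(1)}$.
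\end{lemma}

\begin{proof}
Let $s$ be the weak side. Let $v$ be the last node among the bridge and the locks of core $s$, and let $\Gamma$ be its attachment. The predecessors of $v$ include a whole other attachment, so they determine the switch. We condition on the gadget being active, which costs the factor $\gamma$.

Up to a constant, the joint probability is the product of the two core probabilities and, for each attachment, its weight times the probability of its outputs. That last factor is at least $\nu^2/4$, and it involves only the nodes $g_1,g_2$ of the attachment. Hence the odds of $v$ given its predecessors equal a ratio of weights of $\Gamma$, times a factor $\lambda$ between $\nu^{O(1)}$ and $\nu^{-O(1)}$. The factor $\lambda$ does not depend on the nodes $U$ or $g_0$ of $\Gamma$, and it equals $1$ unless $v\in\{g_1,g_2\}$.

Call two nodes of $\Gamma$ \emph{neighbors} unless they are the pair $\{g_1,g_2\}$. Thus $g_1$ and $g_2$ have $d$ neighbors, and every other node has $d+1$.

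\emph{Case 1: some neighbor $u$ is not a parent of $v$.} Flipping $u$ does not change $\lambda$. Restrict to the event that $U'$ has a $1$ outside $\{u,v\}$. If $u$ and $v$ are not both in $U$, the flip multiplies the odds by $4^{\pm1}$. If both are in $U$, it inverts the odds. In that case, restrict further to values of the $g$-bits for which the odds are not $1$; they then lie outside $(1/2,2)$.

The resulting event is invariant under the flip and has probability $\nu^{O(1)}$. On it, the flip changes the probability of a configuration by a factor at most $\nu^{-O(1)}$, and changes $p_v$ by at least $\nu^{O(1)}$. It does not change any function $q$ of the parents. So $\E(p_v-q)^2\ge\nu^{O(1)}$.

\emph{Case 2: all neighbors are parents.} Then $v\in\{g_1,g_2\}$ and all its parents lie in $\Gamma$. If $\Gamma$ is the bridge, then $v=g_s$. Let $\xi$ be the output of $\Gamma$ in core $s$, which is one of the variables in \eqref{eq:constraint}.

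Each other variable in \eqref{eq:constraint} agrees, with probability at least $1-2\nu$, with a designated $g$-bit of its attachment. These bits precede $v$. Let $E_b$ be the event that, after substituting these bits, \eqref{eq:constraint} has the unique solution $\xi=b$. With probability at least $0.997$, all the substitutions are correct and \eqref{eq:constraint} holds. Typicality then gives $\Pr[E_b]\ge1/10$ and $\Pr[\xi=b\mid E_b]\ge3/4$ for $b=0,1$.

Given $\xi$, the attachment $\Gamma$ is independent of these events. Fix the other nodes of $\Gamma$. Let $k_t$ be the probability that $\Gamma$ outputs $\xi=1$ when $v=t$, so that $k_1-k_0\ge\nu$. Put $\rho_b=\Pr[\xi=1\mid E_b]$. Given $E_b$, the odds of $v$ are a factor $\Theta(1)$ that does not depend on $b$, times
\[
\frac{k_1\rho_b+(1-k_1)(1-\rho_b)}{k_0\rho_b+(1-k_0)(1-\rho_b)}.
\]
This is at least $1+\nu/2$ for $b=1$ and at most $1$ for $b=0$. Both events have probability $\nu^{O(1)}$ given the other nodes of $\Gamma$, and $q$ takes the same value on both. By Jensen's inequality, $\E(p_v-q)^2\ge\nu^{O(1)}$.
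\end{proof}

\subsection{The cost of learning the structure}

\begin{theorem}\label{thm:structure}
Let $C\log\log n\le d\le n^c$. Each of the following tasks has sample complexity $\tilde\Theta(2^dn/\eps^2)$.
\begin{enumerate}
\item[(i)] Given a degree-$d$ net $P$, output a degree-$d$ DAG $H$ such that $P$ is at distance less than $\eps$ from some distribution Markov to $H$.
\item[(ii)] Given a worst-case pair of degree-$d$ DAGs, and $P$ that is Markov to one and $\eps$-far from Markov to the other, decide which is which.
\item[(iii)] Given a degree-$(d+1)$ net $P$, decide whether it has degree $d$ or is $\eps$-far from every degree-$d$ net.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow by properly learning $P$ to distance $\eps/3$.

For the lower bounds, note that a gadget has $O(\kappa^{18})$ nodes. Let $P$ consist of $M=\Theta(n/\kappa^{18})$ independent gadgets with independent random tables, and set the remaining variables to zero. Take $\gamma=96(2d+1)\eps^2/(\beta M)$, which is at most $1$ when $c$ is small. All tables are typical with probability $1-o(1)$. In that case, Lemmas~\ref{lem:tensor} and~\ref{lem:defect} give:
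\begin{quote}
$(*)$ If at least $M/3$ gadgets have world $1$ on their weak side for a degree-$d$ DAG $H$, then $P$ is $\eps$-far from Markov to $H$.
\end{quote}
Suppose that the number of samples is at most $m_0/(2\gamma)=2^dn/(\eps^2\kappa^{O(1)})$. With probability $1-o(1)$, every gadget is active in at most $m_0$ samples. The attachments are generated from the cores in the same way in all worlds. Applying Lemma~\ref{lem:hide} to each core, any two assignments of worlds give laws of the data at total variation distance $o(1)$.

For (iii), compare all gadgets in worlds $(1,0)$ with all gadgets in worlds $(1,1)$. The first has degree $d$. The second has degree $d+1$, and $(*)$ applies to every $H$.

For (ii), compare all gadgets in worlds $(1,0)$ with all gadgets in worlds $(0,1)$. Use the two DAGs of Lemma~\ref{lem:degree}, whose weak sides are $2$ and $1$ respectively.

For (i), choose $(1,0)$ or $(0,1)$ independently and uniformly for each gadget. Up to $o(1)$ in total variation, the output $H$ is independent of these choices. Each gadget then has world $1$ on its weak side with probability $1/2$, independently. So $(*)$ applies with probability $1-o(1)$.
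\end{proof}

\section{Near-proper learning in $\chi^2$}

Fix a degree-$d$ DAG $H$, where now $d\ge0$ is arbitrary. Fix also a sample size $m\ge n2^{d+1}$, and let $L=C\log m$. An \emph{entry} is a triple $t=(j,z,b)$, standing for the event $\{x_{\mathrm{pa}(j)}=z,\ x_j=b\}$. Let $t_j(x)$ be the entry that $x$ uses at node $j$.

Draw a \emph{counting sample} of size $m$, with counts $N(t)$ and $N(j,z)=\sum_bN(j,z,b)$. Call $t$ \emph{heavy} if $N(t)\ge L$. Define
\[
u(x)=\sum_j\frac1{N(t_j(x))},\qquad\cA=\{x:u(x)\le1/L\}.
\]
Points of $\cA$ use only heavy entries.

A \emph{replica} is a net on $H$ built from $m$ fresh samples. For each $(j,z)$ with a heavy entry, take the empirical law of $x_j$ in the first $\lceil N(j,z)/8\rceil$ fresh samples with $x_{\mathrm{pa}(j)}=z$, padding with zeros if there are too few. Project it onto the laws that give each heavy entry $(j,z,b)$ conditional probability at least $N(j,z,b)/(8N(j,z))$. All other conditionals are uniform. Every replica is positive on $\cA$.

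\begin{lemma}\label{lem:learn}
Suppose that $P$ is Markov to $H$, and let $Q,Q_1$ be independent replicas. Put $\delta_m=C'Ln2^d/m$ for a large constant $C'$. With probability at least $9/10$:
\begin{enumerate}
\item[(i)] $P(\cA^c)$, $Q(\cA^c)$, $\dH^2(P,Q)$, $\sum_\cA(P-Q)^2/Q$ and $\sum_\cA(Q_1-Q)^2/Q$ are all at most $\delta_m$;
\item[(ii)] $\sum_\cA P^4/Q^3=O(1)$;
\item[(iii)] for all $x\in\cA$ and $a>0$, conditionally on the counting sample,
\[
\big|\E\min(Q_1(x),a)-P(x)\big|\lesssim\frac{P(x)+a}m+\frac{P(x)^2}a.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Except with probability $1/m$, every count that is at least $L$ is within a factor $3/2$ of its mean, and every other count has mean at most $2L$. Fix such counts. The entries that are not heavy have total probability $O(Ln2^d/m)$, and $\sum_{t\text{ heavy}}P(t)/N(t)\lesssim n2^d/m$. Hence $\sum_\cA Pu\lesssim n2^d/m$, and Markov's inequality gives $P(\cA^c)\lesssim Ln2^d/m$.

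Since $P$ is Markov to $H$, samples can be generated by reading $x_j$ from an independent i.i.d.\ tape for each pair $(j,z)$. An \emph{ideal} replica reads the first $\lceil N(j,z)/8\rceil$ bits of each tape, so its conditionals are independent. It equals the actual replica except with probability $1/m$. We work with ideal replicas; this accounts for the term $a/m$ in (iii).

For a heavy entry $t$, let $\rho$ be the ratio of its estimated conditional probability to the true one. The projection interval contains the true law, and the projection is active with probability $e^{-\Omega(L)}$. Therefore
\[
\rho\ge\tfrac1{18},\qquad|\E\rho-1|\le m^{-3},\qquad\E(\rho-1)^2\lesssim1/N(t).
\]
Taylor's formula gives $\E\rho^r\le1+O(1/N(t))$ for $r\in\{-3,-1,2\}$. Multiplying over the nodes, for $x\in\cA$ and these $r$,
\[
\E Q(x)=(1\pm1/m)P(x),\qquad\E\big(Q(x)/P(x)\big)^r\le1+O(u(x)).
\]
Expanding the squares shows that both sums in (i) have expectation $O(\sum_\cA Pu+1/m)$. Also $\E Q(\cA^c)\le P(\cA^c)+1/m$, and $2\dH^2(P,Q)\le\sum_\cA(P-Q)^2/Q+P(\cA^c)+Q(\cA^c)$. Markov's inequality now gives (i), and (ii) follows from the case $r=-3$. For (iii), use $0\le y-\min(y,a)\le y^2/a$.
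\end{proof}

\section{Testing maximum in-degree under a promise}

\begin{theorem}\label{thm:testing}
Let $0\le d<k<n$. Let $m^*$ be the number of samples needed to decide whether a degree-$k$ net has degree $d$ or is $\eps$-far from every degree-$d$ net. Then:
\begin{enumerate}
\item[(a)] $m^*=\tilde\Omega\big((2^d+2^{k/2})n/\eps^2\big)$, provided $k\le n^c$;
\item[(b)] $m^*=\tilde O\big(\min\{2^kn,\ (2^d+2^{k/2})n^2\}/\eps^2\big)$;
\item[(c)] $m^*\le\tilde O(2^dn/\eps^2)+2^{k/2}(n/\eps)^{O(1)}$.
\end{enumerate}
\end{theorem}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:testing}(a)]
We show that $m^*\gtrsim2^{k/2}n/(k^2\eps^2)$. This also gives the $2^d$ term when $d<C\log\log n$. For larger $d$, that term is Theorem~\ref{thm:structure}(iii).

Take a pool $W$ of $N=\lfloor n/2\rfloor$ uniform bits and $M=\lfloor n/(8k)\rfloor$ groups of $k$ further nodes. Unused variables are uniform. Each group has a fixed random function $T:\{0,1\}^{k-1}\to\{0,1\}$ and a fixed random partner $i\in[N]$. Given $W$, its nodes $(Z,y)$ have density $1+\theta\chi$ with respect to the uniform law, where $\chi=(-1)^{y+T(Z)+W_i}$. This is a degree-$k$ net.

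We compare $m$ samples from this random net with $m$ uniform samples. Given the pool bits, the groups are independent. For two independent choices $(T,i)$ and $(T',i')$, the uniform average of $\chi\chi'$ is $0$ if $i\ne i'$. Otherwise it is an average $\rho$ of $2^{k-1}$ random signs. Bounding the KL divergence of each group by its $\chi^2$ divergence, the total KL divergence is at most
\[
\frac MN\big(\E(1+\theta^2\rho)^m-1\big)\le\frac MN\big(e^{m^2\theta^4/2^k}-1\big).
\]
This is below $0.01$ when $m\le2^{k/2}/(10\theta^2)$.

It remains to show that the net is far from degree $d$. Call a group \emph{good} if its partner is not shared and, for every two of the $k+1$ variables of $\chi$, the mixed second difference of $\chi$ in those variables is nonzero with probability at least $1/4$. A group is good with probability $\Omega(1)$: use Chernoff bounds for large $k$, and the event that $T$ is parity for bounded $k$. By bounded differences, $\Omega(M)$ groups are good with probability $1-o(1)$.

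A good group together with its partner is an independent block. In any degree-$d$ DAG, the last node $v$ of this block lacks some other node $u$ of the block as a parent. We have $p_v=\frac12+\frac\theta4(\chi|_{v=1}-\chi|_{v=0})$. Flipping $u$ changes this by at least $\theta/2$ with constant probability. So the block is $\Omega(\theta^2)$-defective. Lemma~\ref{lem:tensor} applies with $\theta^2=Ck^2\eps^2/n\le1/4$.
\end{proof}

\subsection{A tester for all degrees}

Both of our testers run a list of checks for each degree-$d$ DAG $H$, and accept if some $H$ passes all of them. All DAGs share the same samples. Put $\Theta_0=Ckn\log n$. Each sampling-based check is amplified to failure probability $e^{-\Theta_0}$, which allows a union bound over all DAGs and sets of variables.

\begin{proof}[Proof of Theorem~\ref{thm:testing}(b)]
The first bound follows by learning $P$. For the second, let $\gamma=c\eps^2/n$. For each $H$, build $\cA$ and a replica $Q$ with $\delta_m\le\gamma/20$. Let $\tilde P$ be the law obtained by replacing each sample outside $\cA$ with a draw from $Q$. For a degree-$k$ DAG $G$, let $Q_G(x)=\prod_iQ(x_i\mid x_{\mathrm{pa}_G(i)})$. The checks are:
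\begin{enumerate}
\item Test $P(\cA^c)\le\gamma/2$ against $P(\cA^c)\ge\gamma$.
\item For each set $S$ of $k+1$ variables, test $\chi^2(\tilde P_S\|Q_S)\le\gamma/2$ against $\dH^2(\tilde P_S,Q_S)\ge\gamma$, using Fact~\ref{fact:dkw}.
\item For each degree-$k$ DAG $G$ with $\dH(Q,Q_G)\ge\eps/2$, check that the test of Fact~\ref{fact:birge} selects $Q$ over $Q_G$.
\end{enumerate}
The total number of samples is $\tilde O((2^dn+2^{k/2}\Theta_0)/\gamma)$, as claimed.

\emph{Completeness.} Suppose that $P$ is Markov to $H$. We have $\tilde P-Q=(P-Q)1_\cA-Q1_{\cA^c}+P(\cA^c)Q$, so Lemma~\ref{lem:learn} gives $\chi^2(\tilde P\|Q)\le9\delta_m$. It also gives $P(\cA^c)\le\gamma/2$ and $\dH(P,Q)\le\eps/10$. So $H$ passes.

\emph{Soundness.} Suppose that $P$ is Markov to a degree-$k$ DAG $G$ and is $\eps$-far from degree $d$. If $H$ passes the first two checks, then $\dH(P_S,Q_S)\le2\sqrt\gamma$ for all $S$. Apply Lemma~\ref{lem:chain} to $P$ and $Q_G$ in a topological order of $G$. With $z=x_{\mathrm{pa}_G(i)}$, the triangle inequality gives
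\[
\E_Ph_i=\dH^2\big(P(z)P(x_i\mid z),\,P(z)Q(x_i\mid z)\big)\le16\gamma.
\]
Hence $\dH(P,Q_G)\le\eps/10$. Since $Q$ has degree $d$, we have $\dH(P,Q)\ge\eps$. So $G$ is examined in the third check, and $H$ fails it.
\end{proof}

\subsection{A tester at the cost of learning a degree-$d$ net}

\begin{proof}[Proof of Theorem~\ref{thm:testing}(c)]
Set $\delta=\eps^2/100$, $\tau=(\eps/n)^4$ and $\Lambda=\tau^{-2}$. Choose $m=\tilde O(2^dn/\eps^2)+(n/\eps)^{C}$ so that $\delta_m\le\delta/100$. For each $H$, build $\cA$ and three independent replicas $Q,Q_1,Q_2$. Define
\[
\cB=\{x\in\cA:Q(t_j(x))\le\Lambda N(t_j(x))/m\text{ for all }j\},\qquad p=P1_\cB,\qquad F_i=\min(Q_i,\Lambda Q)1_\cB.
\]
Condition on the counting sample and on $Q$, and let $R=\E F_1=\E F_2$. Put $\Psi(F)=\sum_\cB(F-Q)^2/Q$. For a set $S$ of $k+1$ variables, let $w=Q_S+2^{-k-1}$, and define $\langle F,F'\rangle_S=\sum_zF_S(z)F'_S(z)/w(z)$, with seminorm $\|\cdot\|_S$. The checks are:
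\begin{enumerate}
\item $Q(\cB^c)\le\delta$, $\Psi(F_1)\le\delta$, and an estimate of $P(\cB^c)$ to accuracy $\delta/2$ is at most $\delta$.
\item For every $S$, an estimate of $\|p\|_S^2$ is at most $3$, and an estimate of $\langle p-F_1,p-F_2\rangle_S$ is at most $\tau^2$.
\end{enumerate}

\emph{The estimates.} The quantity $\langle F_1,F_2\rangle_S$ is known. Each $\langle p,F_i\rangle_S$ is the mean under $P$ of a known function bounded by $\Lambda$, and we estimate it to accuracy $\tau^2/100$. For $v=\|p\|_S^2$, average the kernel $1[x,y\in\cB,\ x_S=y_S]/w(x_S)$ over all pairs from two fresh samples of size $m'$. The mean is $v$, and the variance is at most
\[
\frac1{m'^2}\sum\frac{p_S^2}{w^2}+\frac2{m'}\sum\frac{p_S^3}{w^2}\le\frac{2^{k+1}v}{m'^2}+\frac{2\cdot2^{(k+1)/2}v^{3/2}}{m'}.
\]
After the first check, $v\ge P(\cB)^2/2\ge1/8$. So $m'=O(2^{k/2}/\tau^4)$ gives relative error $\tau^2/100$ with constant probability, and we amplify by taking medians. The total sample size is as claimed.

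\emph{Concentration of the replicas.} This step holds for every $P$ and $H$. Replacing one of the samples behind $Q_i$ affects at most $4n$ heavy entries. The conditional probability of such an entry $t=(j,z,b)$ moves by at most $8/N(j,z)$, hence by a factor at most $1+64/N(t)$. If $t$ is used by a point of $\cB$, this changes $F_i$ in $\ell_1$ by at most $64\Lambda Q(t)/N(t)\le64\Lambda^2/m$. Otherwise $F_i$ is unchanged. By McDiarmid's inequality, any function of $F_i$ that is $B$-Lipschitz in $\ell_1$ is within
\begin{equation}\label{eq:mcd}
O\big(Bn\Lambda^2\sqrt{\Theta_0/m}\big)
\end{equation}
of its mean, except with probability $e^{-\Theta_0}$. For $B\le100\Lambda/\tau^2$, this is at most $\tau^2/100$ by the choice of $m$.

The function $\Psi$ is convex, and it is $2\Lambda$-Lipschitz on $0\le F\le\Lambda Q$. So $\Psi(R)\le\Psi(F_1)+\delta$. Applying \eqref{eq:mcd} first to $F_1$ and then to $F_2$ shows that $\langle F_1,F_2\rangle_S$ is within $\tau^2/50$ of $\|R\|_S^2$.

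Now suppose that $\|p\|_S^2\le4$. In $\langle p,F_i-R\rangle_S$, cap the coefficients $p_S/w$ at $B=100\Lambda/\tau^2$. This changes the value by at most $\Lambda\|p\|_S^2/B\le\tau^2/25$, and \eqref{eq:mcd} applies to the capped sum. Altogether, when $\|p\|_S^2\le4$,
\begin{equation}\label{eq:debias}
\text{the estimate of }\langle p-F_1,p-F_2\rangle_S\text{ is within }\tau^2/2\text{ of }\|p-R\|_S^2.
\end{equation}

\emph{Completeness.} Suppose that $P$ is Markov to $H$. Heavy entries satisfy $P(t)\le2N(t)/m$, so $P(\cA\setminus\cB)\le2n/\Lambda$. Also $Q(\cB^c)\le2P(\cB^c)+4\dH^2(P,Q)$, and $\Psi(F_1)\le\sum_\cA(Q_1-Q)^2/Q$. By Lemma~\ref{lem:learn}(i), the first check passes, and $\|p\|_S^2\le\sum_\cA P^2/Q\le2$. Parts (ii) and (iii), with $a=\Lambda Q(x)$, give
\[
\|p-R\|_S^2\le\sum_\cB\frac{(P-R)^2}Q\lesssim\frac{\Lambda^2}{m^2}+\frac1{\Lambda^2}=o(\tau^2).
\]
By \eqref{eq:debias}, the second check passes.

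\emph{Soundness.} Suppose that $P$ has degree $k$ and some $H$ passes. Then $P(\cB^c)\le2\delta$ and $\Psi(R)\le2\delta$. By \eqref{eq:debias} and Cauchy--Schwarz, $\|p_S-R_S\|_1\le2\tau$ for every $S$.

Form $P^\circ$ by mixing each conditional of $P$, in its degree-$k$ factorization, with the uniform law at weight $\delta/n$. Then $\log P\le\log P^\circ+2\delta$. On $\cB$, the function $\phi=\log(P^\circ/Q)$ is a sum of $2n$ terms. Each depends on at most $k+1$ variables and is bounded by $O(\log(mn/\delta))=O(n/\eps)$. Hence $|\sum(p-R)\phi|\le\delta$. Using $\log y\ge2(1-y^{-1/2})$,
\[
2\dH^2(P,Q)\le2P(\cB^c)+\sum_\cB P\log\frac PQ\le7\delta+\sum_\cB R\phi.
\]
Using $\log y\le y-1$ and $1-3\delta\le\sum R\le1$,
\[
\sum_\cB R\phi=\sum_\cB R\log\frac RQ+\sum_\cB R\log\frac{P^\circ}R\le\Psi(R)+Q(\cB^c)+1-\sum R\le6\delta.
\]
Thus $\dH(P,Q)<\eps$, and $Q$ has degree $d$.
\end{proof}

\subsection{Extension to total variation distance}

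Since $\dTV\le\sqrt2\,\dH$, all our upper bounds hold unchanged in total variation distance. Since $\dTV\ge\dH^2$, all our lower bounds hold in total variation distance with $1/\eps$ in place of $1/\eps^2$, for $\eps\le1/16$. In particular, for constant $\eps\le1/16$, Theorems~\ref{thm:structure} and~\ref{thm:testing} hold as stated in both distances.

\section{Conclusion and future directions}

We showed that testing degree $d$ under a degree-$k$ promise has exponent $\max(d,k/2)$. We also showed that finding a graph, choosing between two graphs, and telling degree $d$ from degree $d+1$ each cost as many samples as learning all the parameters, up to polylogarithmic factors.

Several questions remain open. Outside the two tight ranges, our bounds for the promise problem differ by a factor of up to $n$. This matters most when $k=O(\log n)$ and $k-d$ is large. In total variation distance, we have not determined the dependence on $\eps$. Finally, our lower bound loses a large power of $d+\log n$ and needs $d\le n^c$; a smaller gadget would improve both.

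\end{document}
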